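\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Tethered Saddle Flow Dynamics: Time-Invariant, Decoupled Acceleration under an Unknown Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State augmentation makes the saddle flow of a convex-concave function converge while keeping it time-invariant and decoupled across agents. We study how fast such dynamics can be when the error-bound constant $\sigma$ of the problem is unknown. We first prove a barrier for linear time-invariant augmentations with unit gain, bounded overshoot and arbitrary memory. If one reaches accuracy $\sigma^3$ on $xy$ in time polylogarithmic in $1/\sigma$, then on $\sigma xy$ it needs time $\sigma^{-2}$, up to logarithms. We then overcome the barrier by attaching virtual copies of the state with slack tethers instead of quadratic penalties. For $N$ agents and initial distance $R$, the projected saddle flow on the resulting set comes within $\varepsilon$ of the saddle points in time $O(\sigma^{-1}\log(R/\varepsilon)\log(\sqrt N R/\varepsilon))$. It uses logarithmically many copies, allows them any feasible initial values, and does not use $\sigma$. A version with infinitely many copies has no parameters at all and loses one more logarithm. If the gradient is $L$-Lipschitz, the constant-step optimistic gradient method on the same set obeys the same bound with $1+L/\sigma$ in place of $1/\sigma$. This improves its known quadratic dependence on $L/\sigma$ and is within one logarithmic factor of the first-order lower bound. The results apply to linear programs, Lasso regression and matrix games.
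\end{abstract}

\section{Introduction}

An optimization algorithm that runs inside a network is often a feedback controller. It is never switched off, its data can change at any moment, and each agent sees only a small part of the problem. Saddle flow dynamics~\cite{arrow} suit this setting because they are time-invariant and because each variable responds to its own partial derivative alone. Frequency control in power systems is a typical example~\cite{zhao}.

The plain saddle flow may oscillate forever. Conditions that exclude this are studied in~\cite{cherukuri,holding}, and exponential rates under strong convexity and rank conditions in~\cite{qu,centorrino}. You, Liu and Mallada~\cite{ylm}, extending~\cite{ym}, obtained convergence for all convex-concave functions with a saddle point by coupling each variable linearly to a virtual copy. Related linear designs appear in~\cite{yamashita,zheng}. This augmentation keeps both structural advantages of the plain flow, but~\cite{ylm} gives no rate for it.

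Without strong convexity, the natural measure of difficulty is the constant $\sigma$ in an error bound, which compares the residual of a point with its distance to the saddle points. For a fixed coupling strength and small $\sigma$, the augmented flow needs time of order $\sigma^{-2}$ already on $\sigma xy$. The known bounds for the extragradient and optimistic gradient methods are also quadratic in $1/\sigma$~\cite{tseng,wei}. In contrast, the lower bound for first-order methods is linear in $1/\sigma$~\cite{nemirovsky,applegate}.

Linear dependence has been reached in three ways. One can tune a momentum or a restart period to $\sigma$~\cite{azizian,park}. One can restart whenever a global progress measure has dropped enough~\cite{gilpin,hinder,applegate}. Or one can search over restart periods according to a fixed schedule~\cite{adcock}. These require, respectively, knowledge of $\sigma$, network-wide coordination, or a common time origin. Anchoring and vanishing damping~\cite{yoon,he} also rely on a time origin. It is therefore natural to ask whether acceleration is compatible with the structure that makes saddle flows useful as controllers.

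We show that it is, up to logarithmic factors, and that the augmentation has to be nonlinear for this. Our contributions are as follows.
\begin{itemize}
\item \emph{Barrier for Linear Augmentation:} Consider a decoupled linear time-invariant augmentation with unit gain and overshoot at most $M$. Its times $T_\sigma$ and $T_1\ge1$ to accuracy $\sigma^3$ on $\sigma xy$ and on $xy$ satisfy $T_\sigma T_1^2\ge 1/(12M^2\sigma^2)$ for $\sigma\le1/2$, however many states it has (Theorem~\ref{th:barrier}).
\item \emph{Tethered Saddle Flows:} We leave the objective unchanged and constrain virtual copies to lie within geometrically spaced distances of the state. With arbitrarily short tethers present, the projected flow converges for every continuously differentiable convex-concave function with a saddle point (Theorem~\ref{th:asymptotic}).
\item \emph{Accelerated Convergence:} Under an error bound, the time to a given accuracy is $1/\sigma$ times logarithmic factors that do not involve $\sigma$. This holds from every feasible state of the copies (Theorem~\ref{th:rate}). Under a global error bound, the gain from gradient disturbances has the same form (Corollary~\ref{cor:iss}).
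\item \emph{Discrete-Time Dynamics:} For Lipschitz gradients, the same change of feasible set accelerates the optimistic gradient method with a constant step (Theorem~\ref{th:discrete}). Each agent keeps its usual regret bound up to a factor of two.
\end{itemize}
To our knowledge, these are the first time-invariant and decoupled dynamics with such rates that do not use $\sigma$. Globally coordinated restarts remain faster by one logarithmic factor, and we do not show that this factor is necessary.

The design borrows from mechanics. A tethered copy is a play operator, and a weighted family of them is a Prandtl--Ishlinskii model of hysteresis~\cite{iwan,brokate}. It is classical that such damping is independent of frequency, which causal linear damping cannot be~\cite{crandall}. Reset control likewise uses nonlinearity to escape limits of linear feedback~\cite{beker}. Dry friction has been used in minimization for another purpose, namely finite-time stopping near a minimizer~\cite{adly}. Our analysis refines the fact that a Fej\'er monotone sequence has finite length if its target set has an interior point~\cite[Ch.~5]{bc}.

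\subsubsection*{Organization}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:linear} proves the barrier. Section~\ref{sec:tether} introduces the tethered flow, whose rate is derived in Section~\ref{sec:rate}. Section~\ref{sec:discrete} treats discrete time, Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Contributions w.r.t.~\cite{ylm}}
We take from~\cite{ylm} the use of virtual copies and of projected saddle flows, and the principle of designing an algorithm by transforming the problem. The choice of tethers as the transformation, the rates and the barrier are new. The proofs do not rely on results of~\cite{ylm}.

\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\mathbb B(v,r)$ for a closed ball. For a closed convex set $\mathcal P$, $\mathcal N_{\mathcal P}$ is the normal cone and $P_{\mathcal P}$ the nearest-point map. $\Pi_{\mathcal P}[v,g]$ is the projection of $g$ onto the tangent cone of $\mathcal P$ at $v$. Constants hidden in $O(\cdot)$ are absolute.

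\section{Problem Formulation}\label{sec:problem}

We seek a saddle point of $S(x,y)$, minimizing over $x\in\mathcal X$ and maximizing over $y\in\mathcal Y$. Both sets are closed convex subsets of Euclidean spaces. Let $z=(x,y)$ and $\cZ=\mathcal X\times\mathcal Y$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
$S$ is continuously differentiable near $\cZ$, convex-concave on $\cZ$, and its set $\cZ_\star$ of saddle points is nonempty.
\end{assumption}

Define
\[
F(z):=\begin{bmatrix}\nabla_xS(x,y)\\-\nabla_yS(x,y)\end{bmatrix},\qquad
\mathcal A:=F+\mathcal N_{\cZ},
\]
and let $d(z)$ be the distance from $z$ to $\cZ_\star$. The map $F$ is monotone, $\mathcal A$ is maximal monotone~\cite{rockafellar}, and $\cZ_\star=\mathcal A^{-1}(0)$. For each $v$ and $\lambda>0$ there is therefore a unique $u\in\cZ$ with $(v-u)/\lambda\in\mathcal A(u)$. We call it the $\lambda$-resolvent of $v$. It satisfies $\norm{u-z_\star}\le\norm{v-z_\star}$ for all $z_\star\in\cZ_\star$~\cite{bc}.

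The variables are shared among $N$ agents, so that $z=(z_1,\dots,z_N)$ and $\cZ=\cZ_1\times\dots\times\cZ_N$. A block $z_i$ may be a single coordinate, or all of $x$, or all of $y$. Dynamics are \emph{decoupled} if agent $i$ uses only its own states and the signal $F_i(z)$.

\begin{definition}[Error Bound]\label{def:eb}
A number $\sigma>0$ is an error-bound constant on a set $U$ at resolution $\delta\ge0$ if
\[
\norm b\ge\sigma\, d(u)
\]
for all $u\in U\cap\cZ$ with $d(u)>\delta$ and all $b\in\mathcal A(u)$.
\end{definition}

\begin{remark}\label{rem:eb}
The usual error bound is the case $\delta=0$. For bounded $U$ and $\delta>0$, some $\sigma>0$ always exists. Otherwise a sequence with $b\to0$ would accumulate at a zero of $\mathcal A$ lying at distance at least $\delta$ from $\cZ_\star$.
\end{remark}

Without constraints, the augmented saddle flow of~\cite{ylm} is
\begin{equation}\label{eq:ylm}
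\dot z=-F(z)-\rho(z-\hat z),\qquad \dot{\hat z}=\rho(z-\hat z),
\end{equation}
with $\rho>0$. The function $S=\sigma xy$ on $\R^2$ has error-bound constant $\sigma$. For it, the eigenvalues of~\eqref{eq:ylm} are $-\rho\pm\sqrt{\rho^2-\sigma^2/4}\pm i\sigma/2$, so the decay rate is at most $\min\{\rho,\sigma^2/(4\rho)\}$. A rate of order $\sigma$ thus requires $\rho$ to be of order $\sigma$. Our goal is one decoupled, time-invariant law that does nearly as well for all $\sigma$ at once. We ask for guarantees from every initial value of the auxiliary states, so that these cannot hide synchronized clocks.

\section{Limits of Linear Augmentation}\label{sec:linear}

A first attempt would be to use many copies with different values of $\rho$. This section shows that no such design works. Consider unconstrained problems with scalar $x$ and $y$, and the dynamics
\begin{equation}\label{eq:kernel}
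z(t)=z(0)-\int_0^t k(t-s)F(z(s))\,ds,
\end{equation}
where $k=\operatorname{diag}(k_x,k_y)$ is real and measurable with $|k_x|,|k_y|\le1$. The bound on $k$ normalizes the gain. The plain flow has $k=I$, and~\eqref{eq:ylm} with $\hat z(0)=z(0)$ has $k(t)=\frac12(1+e^{-2\rho t})I$. Infinitely many copies and delays are also allowed.

For $S=\theta xy$ we have $F(z)=\theta\mathsf Jz$ with $\mathsf J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Write the solution of~\eqref{eq:kernel} as $z(t)=Z_\theta(t)z(0)$.

\begin{theorem}\label{th:barrier}
Let $0<\sigma\le1/2$, $M\ge1$, $T_1\ge1$ and $T_\sigma\ge0$. Suppose that, for both $\theta=1$ and $\theta=\sigma$, we have $\norm{Z_\theta(t)}\le M$ for all $t\ge0$ and $\norm{Z_\theta(t)}\le\sigma^3$ for all $t\ge T_\theta$. Then
\[
T_\sigma T_1^2\ge\frac1{12M^2\sigma^2}\,.
\]
\end{theorem}

\begin{proof}
Let $\beta:=\sigma MT_1^2\ge\sigma$. The claim is $\sigma MT_\sigma\beta\ge1/12$. By~\eqref{eq:kernel}, $\norm{Z_\sigma(t)-I}\le\sigma Mt$, so $\sigma MT_\sigma\ge7/8$. This proves the claim if $\beta>1/10$. Assume from now on that $\beta\le1/10$.

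For $\operatorname{Re}s>0$, let $\Phi_\theta(s)$ and $K(s)$ be the Laplace transforms of $Z_\theta$ and $k$, and put $B(s):=sK(s)\mathsf J$. Transforming~\eqref{eq:kernel} gives
\begin{equation}\label{eq:laplace}
\Phi_\theta(s)^{-1}=sI+\theta B(s),\qquad\theta\in\{1,\sigma\}.
\end{equation}
Let $\gamma:=\sigma^2$. The matrix $B(\gamma)$ has zero trace and norm at most one. Hence it has a unit eigenvector $v\in\mathbb C^2$ whose eigenvalue $\lambda$ satisfies $\operatorname{Re}\lambda\le0$ and $|\lambda|\le1$. Put $s:=\gamma-\sigma\lambda$, so that $\operatorname{Re}s\ge\gamma$ and $|s-\gamma|\le\sigma$.

We first use the problem $\theta=1$ to show that $B$ varies little between $\gamma$ and $s$. Since $|e^{-(s-\gamma)t}-1|\le\min\{\sigma t,2\}$,
\[
\norm{\Phi_1(s)-\Phi_1(\gamma)}\le\frac{\sigma MT_1^2}2+\frac{2\sigma^3}\gamma\le\frac52\beta\le\frac14 .
\]
By~\eqref{eq:laplace}, $\norm{\Phi_1(\gamma)^{-1}}\le5/4$. The Neumann series yields
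\[
\norm{\Phi_1(s)^{-1}-\Phi_1(\gamma)^{-1}}\le\frac{25/16}{1-5/16}\cdot\frac52\beta\le6\beta ,
\]
and so $\norm{B(s)-B(\gamma)}\le6\beta+\sigma\le7\beta$.

Now take $\theta=\sigma$. By the choice of $s$,
\[
\Phi_\sigma(s)^{-1}v=\gamma v+\sigma\big(B(s)-B(\gamma)\big)v ,
\]
which has norm at most $8\sigma\beta$. Also $\norm{\Phi_\sigma(s)}\le MT_\sigma+\sigma^3/\gamma$. Therefore $1\le8\sigma\beta(MT_\sigma+\sigma)$. As $8\sigma^2\beta\le8\beta^3<1/100$, the claim follows.
\end{proof}

In particular, for fixed $M$, a linear design with $T_1$ polylogarithmic in $1/\sigma$ has $T_\sigma$ of order at least $\sigma^{-2}$, up to logarithms. Intuitively, a copy slow enough to damp the slow problem keeps creeping, and disturbing the state, long after the fast problem should have settled. We need copies that stop when the state stops.

\section{Tethered Saddle Flow Dynamics}\label{sec:tether}

This section constructs such copies and shows that they ensure convergence under Assumption~\ref{ass:main} alone.

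\subsection{State Augmentation by Tethers}

\begin{definition}[Ladder]
A ladder is a set $\cJ\subseteq\mathbb Z$ with radii $r_j=2^j$ and masses $m_j>0$, $j\in\cJ$, such that $\sum_jm_j\le1$. It covers $[r,R]$ with mass $\mu\in(0,1]$ if every power of two in $(r/2,R]$ is a radius $r_j$ with $m_j\ge\mu$.
\end{definition}

We use two ladders. The \emph{finite ladder} for $[r,R]$ consists of the $J\le\log_2(R/r)+2$ powers of two in $(r/2,R]$, each with mass $\mu=1/J$. The \emph{universal ladder} has $\cJ=\mathbb Z$ and $m_j=1/(4+4j^2)$. It has no parameters and covers every $[r,R]$, with
\begin{equation}\label{eq:universal}
1/\mu=O\big(1+\log^2r+\log^2R\big).
\end{equation}

Introduce one virtual copy $w^j$ of $z$ for each $j\in\cJ$. The augmented state $\zeta=(z,(w^j)_j)$ lives in the Hilbert space with norm
\[
\norm\zeta_m^2:=\norm z^2+\sum_jm_j\norm{w^j}^2 .
\]
All projections of augmented states use this norm. Define the closed convex sets
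\begin{align*}
\cC&:=\{\zeta: z\in\cZ,\ \norm{z_i-w_i^j}\le r_j\text{ for all }i,j\},\\
\cC_\star&:=\{\zeta\in\cC: z\in\cZ_\star\}.
\end{align*}
The objective is left unchanged, so its field is $\hat F(\zeta):=(F(z),0)$. The \emph{tethered saddle flow} is the projected saddle flow of $S$ on $\cC$:
\begin{equation}\label{eq:flow}
\dot\zeta=\Pi_{\cC}\big[\zeta,-\hat F(\zeta)\big].
\end{equation}
The operator $\hat F+\mathcal N_{\cC}$ is maximal monotone~\cite{rockafellar}. Hence, for each $\zeta(0)\in\cC$, the inclusion $-\dot\zeta\in\hat F(\zeta)+\mathcal N_{\cC}(\zeta)$ has a unique Lipschitz solution on $[0,\infty)$, and its right derivative satisfies~\eqref{eq:flow}~\cite[Thm.~3.1]{brezis}.

Since $\cC$ is a product over agents, \eqref{eq:flow} is decoupled and $\norm{\dot z_i}\le\norm{F_i(z)}$. For a scalar block it is explicit. Let $\mathcal T_i$ be the set of $j$ with $z_i-w_i^j=-r_j\operatorname{sign}F_i(z)$, that is, the tethers that are taut in the direction of motion. Then
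\begin{equation}\label{eq:scalar}
\dot z_i=\frac{\Pi_{\cZ_i}[z_i,-F_i(z)]}{1+\sum_{j\in\mathcal T_i}m_j},\qquad
\dot w_i^j=\begin{cases}\dot z_i,&j\in\mathcal T_i,\\0,&j\notin\mathcal T_i.\end{cases}
\end{equation}
Each coordinate thus runs the plain flow with a gain in $[1/2,1]$. The gain is one just after a reversal and falls as the coordinate picks up its copies.

The set $\cC$ is invariant under the following shift. Given $\zeta\in\cC$ and $u\in\cZ$, let $\zeta[u]$ be obtained by adding $u-z$ to $z$ and to every copy. Then
\begin{equation}\label{eq:shift}
\zeta[u]\in\cC,\qquad\norm{\zeta-\zeta[u]}_m^2\le2\norm{z-u}^2 .
\end{equation}
This is why none of our rate estimates depends on the initial values of the copies.

\begin{lemma}\label{lm:energy}
Let $u\in\cZ$, $b\in\mathcal A(u)$, and let $\xi\in\cC$ have first component $u$. Every solution of~\eqref{eq:flow} satisfies, for $s\le t$,
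\begin{equation}\label{eq:energy}
\norm{\zeta(t)-\xi}_m^2+2\int_s^t\ip b{z(t')-u}dt'\le\norm{\zeta(s)-\xi}_m^2 .
\end{equation}
In particular, for every $z_\star\in\cZ_\star$,
\begin{equation}\label{eq:stable}
\norm{z(t)-z_\star}\le\sqrt2\,\norm{z(s)-z_\star}.
\end{equation}
\end{lemma}

\begin{proof}
The definition of the normal cone and the monotonicity of $F$ give, almost everywhere,
\begin{align*}
\tfrac12\tfrac d{dt}\norm{\zeta-\xi}_m^2&\le-\ip{F(z)}{z-u}\\
&\le-\ip{F(u)}{z-u}\le-\ip b{z-u}.
\end{align*}
Integration yields~\eqref{eq:energy}. For~\eqref{eq:stable}, take $b=0$ and $\xi=\zeta(s)[z_\star]$, and use~\eqref{eq:shift}.
\end{proof}

\subsection{Asymptotic Convergence}

The analysis has two parts: the state cannot keep moving, and it can rest only near a saddle point. We state both with an auxiliary term $p$. It is zero for the flow and will be needed in Section~\ref{sec:discrete}.

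\begin{definition}[Fej\'er Chain]
Points $\zeta_0,\dots,\zeta_K\in\cC$ and numbers $p_0,\dots,p_K\ge0$ form a Fej\'er chain if
\[
V_k(\xi):=\norm{\zeta_k-\xi}_m^2+p_k
\]
is nonincreasing in $k$ for every $\xi\in\cC_\star$.
\end{definition}

By Lemma~\ref{lm:energy}, samples of a solution at nondecreasing times form a Fej\'er chain with $p_k=0$. For sequences, $z_k$ denotes the first component of $\zeta_k$, and $z_{k,i}$, $w^j_{k,i}$ denote the blocks of agent $i$.

\begin{lemma}\label{lm:length}
Let $\xi\in\cC_\star$, and let $\rho_{ij}\ge0$ be nonzero for finitely many pairs. Suppose that $\xi+(0,(e^j)_j)\in\cC_\star$ whenever $\norm{e^j_i}\le\rho_{ij}$ for all $i,j$. Then every Fej\'er chain satisfies
\[
2\sum_{k=1}^K\sum_{i,j}m_j\rho_{ij}\norm{w^j_{k,i}-w^j_{k-1,i}}\le V_0(\xi).
\]
\end{lemma}

\begin{proof}
Let $e=(0,(e^j)_j)$ be as in the statement. Expanding $V_k(\xi+e)\le V_{k-1}(\xi+e)$ gives
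\[
V_{k-1}(\xi)-V_k(\xi)\ge2\sum_{i,j}m_j\ip{w^j_{k-1,i}-w^j_{k,i}}{e_i^j}.
\]
Maximize over $e$ separately for each $k$, and sum over $k$.
\end{proof}

\begin{lemma}\label{lm:rest}
Let $v\in\cZ$, $\tau>0$ and $p,\omega\ge0$. Let $\tilde z:[0,\tau]\to\mathbb B(v,\omega)$ be measurable, and suppose that
\begin{equation}\label{eq:regret}
2\int_0^\tau\ip b{\tilde z(t)-u}dt\le2\norm{v-u}^2+p
\end{equation}
for all $u\in\cZ$ and $b\in\mathcal A(u)$. Then the $\tau/2$-resolvent $u$ of $v$ satisfies $\norm{v-u}\le2\omega+\sqrt p$.

Suppose further that $\tau\ge4/\sigma$, where $\sigma$ is an error-bound constant at resolution $\delta$ on a ball that is centered at a saddle point and contains $v$. Then
\[
d(v)\le3\omega+\tfrac32\sqrt p+\delta .
\]
\end{lemma}

\begin{proof}
Let $h:=\norm{v-u}$ and $b:=2(v-u)/\tau\in\mathcal A(u)$. Then $\ip b{\tilde z(t)-u}\ge2(h^2-h\omega)/\tau$. By~\eqref{eq:regret}, $h^2-2h\omega\le p/2$, which implies $h\le2\omega+\sqrt p$.

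For the second claim, $u$ lies in the same ball and $\norm b\le\sigma h/2$. Definition~\ref{def:eb} gives $d(u)\le\max\{\delta,h/2\}$. Hence $d(v)\le3h/2+\delta$.
\end{proof}

For the flow, \eqref{eq:regret} holds with $v=z(s)$, $\tilde z(t)=z(s+t)$ and $p=0$. This follows from~\eqref{eq:energy} with $\xi=\zeta(s)[u]$ and from~\eqref{eq:shift}.

\begin{theorem}\label{th:asymptotic}
Let Assumption~\ref{ass:main} hold, and let the ladder have arbitrarily small radii. Then, for every $\zeta(0)\in\cC$, the state $z(t)$ of~\eqref{eq:flow} converges to a saddle point of $S$.
\end{theorem}

\begin{proof}
Let $\xi$ have all its components equal to one saddle point. Fix $j$, and apply Lemma~\ref{lm:length} with $\rho_{ij}=r_j$ for this $j$ and zero for all others. It shows that $w^j(t)$ has finite length, so it converges. Since $\norm{z-w^j}\le\sqrt Nr_j$ and $r_j$ can be arbitrarily small, $z(t)$ is Cauchy and has a limit.

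Apply Lemma~\ref{lm:rest} on $[s,s+2]$ and let $s\to\infty$. Then $\omega\to0$. Resolvents are continuous, so the limit equals its own $1$-resolvent and is a zero of $\mathcal A$.
\end{proof}

\section{Accelerated Convergence}\label{sec:rate}

We now make the argument quantitative. The main step is a bound on the total squared oscillation of a trajectory that involves neither time nor the conditioning of $S$.

\subsection{Oscillation Bound}

\begin{proposition}\label{prop:osc}
Consider a Fej\'er chain and let $D^2:=d(z_0)^2+p_0/2$. Suppose that the ladder covers $[r,R]$ with mass $\mu$ and that $D\le2R$. Then
\[
\sum_{k=1}^K\norm{z_k-z_{k-1}}^2\le\frac{60D^2}\mu+64NKr^2 .
\]
\end{proposition}

\begin{proof}
We choose a point of $\cC_\star$ that leaves slack only in those tethers that are shorter than the motion of their agent.

Let $z_\star$ be the saddle point nearest to $z_0$. By~\eqref{eq:shift}, $\norm{z_k-z_\star}^2\le V_0(\zeta_0[z_\star])\le2D^2$ for all $k$. Put
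\[
\Delta_{ik}:=\norm{z_{k,i}-z_{k-1,i}},\qquad \Delta_i:=\max_k\Delta_{ik}\le2\sqrt2D .
\]
Call the pair $(i,k)$ large if $\Delta_{ik}\ge8r$, and let $\Sigma$ be the sum of $\Delta_{ik}^2$ over the large pairs. The other pairs contribute at most $64NKr^2$, so it suffices to prove $\Sigma\le60D^2/\mu$.

Call the tether $(i,j)$ selected if $\Delta_i\ge8r$ and $r/2<r_j\le\Delta_i/8$. Since $\Delta_i/8\le R$, all powers of two in this range belong to the ladder and have $m_j\ge\mu$. Define $\xi\in\cC_\star$ to agree with $\zeta_0[z_\star]$, except that each selected copy is placed at
\[
z_{\star,i}-\Big(1-\frac\mu{m_j}\Big)\big(z_{0,i}-w^j_{0,i}\big).
\]
Lemma~\ref{lm:length} then applies with $\rho_{ij}=\mu r_j/m_j$ on the selected tethers and $\rho_{ij}=0$ elsewhere:
\begin{equation}\label{eq:selected}
2\mu\sum_k\sum_{(i,j)\text{ selected}}r_j\norm{w^j_{k,i}-w^j_{k-1,i}}\le V_0(\xi).
\end{equation}

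We first bound the right side. Each selected copy was moved by at most $\mu r_j/m_j$, and $\mu\le m_j$. Summing a geometric series for each agent,
\[
\norm{\xi-\zeta_0[z_\star]}_m^2\le\mu\sum_{(i,j)\text{ selected}}r_j^2\le\frac\mu{48}\sum_{i:\Delta_i\ge8r}\Delta_i^2\le\frac{\mu\Sigma}{48}.
\]
With~\eqref{eq:shift}, this gives
\[
V_0(\xi)\le4d(z_0)^2+\frac{\mu\Sigma}{24}+p_0\le4D^2+\frac{\mu\Sigma}{24}.
\]

For the left side, let $(i,k)$ be large. There is a selected tether $(i,j)$ with $\Delta_{ik}/16<r_j\le\Delta_{ik}/8$. Its copy stays within $r_j$ of the state, so it moves by at least $\Delta_{ik}-2r_j$ in step $k$. The function $a\mapsto a(\Delta_{ik}-2a)$ increases on $[0,\Delta_{ik}/4]$, and therefore
\[
r_j\norm{w^j_{k,i}-w^j_{k-1,i}}\ge\tfrac7{128}\Delta_{ik}^2 .
\]
Thus~\eqref{eq:selected} implies $(\frac7{64}-\frac1{24})\mu\Sigma\le4D^2$. The coefficient exceeds $1/15$, which completes the proof.
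\end{proof}

\subsection{Rate under an Error Bound}

Proposition~\ref{prop:osc} holds for every choice of sampling times. We may therefore sample at intervals of order $1/\sigma$ in the proof, although the dynamics never use $\sigma$.

\begin{assumption}\label{ass:rate}
There are $z_\star\in\cZ_\star$ and $R,\delta,\sigma,\mu>0$ such that
\begin{enumerate}
\item the initial value of $z$ lies in $\mathbb B(z_\star,R)$;
\item $\sigma$ is an error-bound constant on $\mathbb B(z_\star,2R)$ at resolution $\delta$;
\item the ladder covers $[\delta/\sqrt N,R]$ with mass $\mu$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:rate} hold. Then, for all feasible initial values of the copies and all $t\ge0$, the tethered saddle flow~\eqref{eq:flow} satisfies
\[
d(z(t))\le3\cdot2^{-t/T}d(z(0))+150\,\delta,\qquad T:=\frac{18000}{\mu\sigma}.
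\]
\end{theorem}

\begin{proof}
By~\eqref{eq:stable}, $z(t)$ stays in $\mathbb B(z_\star,\sqrt2R)$. Fix $s\ge0$ and let $D:=d(z(s))\le2R$. Put $\tau:=4/\sigma$ and $K:=\lceil4400/\mu\rceil$, so that $K\tau\le T$. For $l=0,\dots,K-1$ let $s_l:=s+l\tau$ and
\[
\omega_l:=\max_{s_l\le t\le s_l+\tau}\norm{z(t)-z(s_l)},
\]
attained at some $t_l$. The samples at $s_0,t_0,s_1,t_1,\dots,t_{K-1}$ form a Fej\'er chain with fewer than $2K$ increments. Proposition~\ref{prop:osc} gives
\[
\sum_l\omega_l^2\le60D^2/\mu+128K\delta^2 .
\]
Hence some $l$ has $\omega_l\le D\sqrt{60/4400}+12\delta$. For this $l$, Lemma~\ref{lm:rest} gives $d(z(s_l))\le3\omega_l+\delta$. Applying~\eqref{eq:stable} from $s_l$ to $s+T$, we obtain
\begin{equation}\label{eq:halve}
d(z(s+T))\le\sqrt2\,(3\omega_l+\delta)\le\tfrac12d(z(s))+53\delta .
\end{equation}
Iteration gives $d(z(nT))\le2^{-n}d(z(0))+106\delta$. One more use of~\eqref{eq:stable}, from time $\lfloor t/T\rfloor T$ to $t$, proves the claim.
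\end{proof}

Taking $\delta=\varepsilon/300$ gives the following time bounds.

\begin{corollary}\label{cor:time}
Let $0<\varepsilon\le R/2$ and $\delta=\varepsilon/300$. Let Assumption~\ref{ass:main} and items 1 and 2 of Assumption~\ref{ass:rate} hold. With the finite ladder for $[\delta/\sqrt N,R]$, we have $d(z(t))\le\varepsilon$ for all $t$ beyond a time
\[
O\Big(\frac1\sigma\log\frac R\varepsilon\,\log\frac{\sqrt NR}\varepsilon\Big).
\]
With the universal ladder, the last factor is replaced by $1+\log^2R+\log^2(\varepsilon/\sqrt N)$.
\end{corollary}

\begin{remark}
Consider the two problems of Theorem~\ref{th:barrier} with $\norm{z(0)}=1$. The flow with the universal ladder has gain at most one and overshoot at most $\sqrt2$. Its times to accuracy $\sigma^3$ are
\[
T_1=O\big(\log^3(1/\sigma)\big),\qquad T_\sigma=O\big(\sigma^{-1}\log^3(1/\sigma)\big).
\]
So $T_\sigma T_1^2$ is smaller than any linear design~\eqref{eq:kernel} with bounded overshoot permits, by a factor $1/\sigma$ up to logarithms.
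\end{remark}

\begin{remark}
Theorem~\ref{th:rate} gives exponential decay down to the resolution $\delta$. It does not assert exponential stability. A finite ladder need not damp oscillations below its smallest radius, and for the universal ladder $\mu$ decreases with $\delta$ as in~\eqref{eq:universal}. We have not optimized the numerical constants.
\end{remark}

\subsection{Persistent Disturbances}

Because~\eqref{eq:halve} holds from every feasible state, the flow recovers from a change in the data without having to detect it. The same fact controls persistent errors.

\begin{corollary}\label{cor:iss}
Let Assumptions~\ref{ass:main} and~\ref{ass:rate} hold, with the error bound valid on all of $\cZ$. Replace $F(z)$ in~\eqref{eq:flow} by $F(z)+e(t)$, where $e$ is measurable and $\norm{e(t)}\le\bar e$. If $53\delta+\bar eT\le R/2$, then
\[
d(z(t))\le3\cdot2^{-t/T}d(z(0))+150\,\delta+4\bar eT .
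\]
\end{corollary}

\begin{proof}
The disturbed inclusion has a unique weak solution. It differs from the undisturbed solution started from the same state at time $s$ by at most $\bar e(t-s)$~\cite[Ch.~III]{brezis}. Let $D_n:=d(z(nT))$. If $D_n\le R$, then~\eqref{eq:halve} applies to the undisturbed solution started at time $nT$, with $z_\star$ the nearest saddle point. Thus $D_{n+1}\le D_n/2+53\delta+\bar eT\le R$. By induction, $D_n\le2^{-n}D_0+106\delta+2\bar eT$. On $[nT,(n+1)T]$, \eqref{eq:stable} gives $d(z(t))\le\sqrt2D_n+\bar eT$.
\end{proof}

The disturbance gain is $O(1/(\mu\sigma))$. On $\sigma xy$, a constant disturbance already moves the equilibrium by $\bar e/\sigma$, so the dependence on $\sigma$ cannot be improved.

\section{Discrete-Time Dynamics}\label{sec:discrete}

Rates in continuous time depend on a normalization of the gain. We now show that the acceleration is also present in the number of gradient evaluations.

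\begin{assumption}\label{ass:lip}
$F$ is $L$-Lipschitz on $\cZ$, and the step size satisfies $0<\eta\le1/(4L)$.
\end{assumption}

We run the optimistic gradient method~\cite{popov,rakhlin}, without modification, on the set $\cC$:
\begin{equation}\label{eq:og}
\begin{aligned}
\tilde\zeta_k&=P_{\cC}\big(\zeta_k-\eta\hat F(\tilde\zeta_{k-1})\big),\\
\zeta_{k+1}&=P_{\cC}\big(\zeta_k-\eta\hat F(\tilde\zeta_k)\big),
\end{aligned}
\end{equation}
with $\tilde\zeta_{-1}=\zeta_0\in\cC$. Each round evaluates $F$ once, at the first component $\tilde z_k$ of $\tilde\zeta_k$. The rounds are synchronous, but the rule does not depend on $k$.

The projections are assumed exact. They are local and do not involve $S$. To project $(v,(v^j)_j)$, agent $i$ solves
\[
\min_{z_i\in\cZ_i}\ \norm{z_i-v_i}^2+\sum_jm_j\max\{\norm{z_i-v_i^j}-r_j,0\}^2
\]
and then projects each $v_i^j$ onto $\mathbb B(z_i,r_j)$. This problem has condition number at most two. For a scalar block and a finite ladder, it is piecewise quadratic with $2J$ breakpoints and is solved exactly by sorting.

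\begin{theorem}\label{th:discrete}
Let Assumptions~\ref{ass:main}, \ref{ass:rate} and~\ref{ass:lip} hold. Then~\eqref{eq:og} satisfies, for all $k\ge0$,
\[
d(\tilde z_k)\le9\cdot2^{-k/T_d}d(z_0)+750\,\delta,
\]
where $T_d:=\lceil14400/\mu\rceil\,\lceil4/(\eta\sigma)\rceil$. In particular, let $\varepsilon\le R/2$, $\delta=\varepsilon/1500$ and $\eta=1/(4L)$, and use the finite ladder. Then $d(\tilde z_k)\le\varepsilon$ for all $k$ beyond
\begin{equation}\label{eq:complexity}
O\Big(\Big(1+\frac L\sigma\Big)\log\frac R\varepsilon\,\log\frac{\sqrt NR}\varepsilon\Big).
\end{equation}
\end{theorem}

\begin{proof}
We first derive the counterpart of Lemma~\ref{lm:energy}. Put $g_k:=F(\tilde z_k)$ and
\[
a_k:=\norm{\zeta_k-\tilde\zeta_k}_m,\quad c_k:=\norm{\zeta_k-\tilde\zeta_{k-1}}_m,\quad p_k:=\tfrac12c_k^2 .
\]
Let $\xi\in\cC$ have first component $u$. Test the first projection in~\eqref{eq:og} against $\zeta_{k+1}$ and the second against $\xi$. Adding the two inequalities gives
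\begin{multline}\label{eq:onestep}
\norm{\zeta_{k+1}-\xi}_m^2\le\norm{\zeta_k-\xi}_m^2-2\eta\ip{g_k}{\tilde z_k-u}\\
-a_k^2-c_{k+1}^2+2\eta\ip{g_{k-1}-g_k}{z_{k+1}-\tilde z_k}.
\end{multline}
By Assumption~\ref{ass:lip}, the last term is at most
\[
\tfrac12(a_k+c_k)c_{k+1}\le\tfrac14a_k^2+\tfrac14c_k^2+\tfrac12c_{k+1}^2 .
\]
For $b\in\mathcal A(u)$ we have $\ip{g_k}{\tilde z_k-u}\ge\ip b{\tilde z_k-u}$. With $V_k(\xi)=\norm{\zeta_k-\xi}_m^2+p_k$, it follows that
\begin{equation}\label{eq:denergy}
V_{k+1}(\xi)+2\eta\ip b{\tilde z_k-u}+\tfrac12(a_k^2+p_k)\le V_k(\xi).
\end{equation}
In particular, every finite subsequence of $(\zeta_k,p_k)$ is a Fej\'er chain. As $p_0=0$, the choice $b=0$, $\xi=\zeta_0[z_\star]$ shows that $z_k$ stays in $\mathbb B(z_\star,\sqrt2R)$.

Let $E_k^2:=d(z_k)^2+p_k/2$. Sum~\eqref{eq:denergy} from round $s$, with $b=0$ and with $\xi$ the shift of $\zeta_s$ to the nearest saddle point. This gives
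\begin{equation}\label{eq:dstable}
E_k\le\sqrt2E_s\ \ (k\ge s),\qquad\sum_{k\ge s}(a_k^2+p_k)\le4E_s^2 .
\end{equation}
In particular, $E_s\le\sqrt2R$ for all $s$.

Fix $s$. Split the next $T_d$ rounds into $K=\lceil14400/\mu\rceil$ windows of $n=\lceil4/(\eta\sigma)\rceil$ rounds, starting at $s_l=s+ln$. Let $\omega_l$ and $\alpha_l$ be the maxima of $\norm{z_k-z_{s_l}}$ and of $a_k$ over window $l$, and put $q_l:=\omega_l+\alpha_l+\sqrt{p_{s_l}}$. Proposition~\ref{prop:osc}, applied as in the proof of Theorem~\ref{th:rate}, and~\eqref{eq:dstable} yield
\[
\sum_lq_l^2\le3\Big(\frac{60E_s^2}\mu+128K\delta^2+4E_s^2\Big)\le\frac{192E_s^2}\mu+384K\delta^2 .
\]
So some $l$ has $q_l\le\frac{14}{120}E_s+20\delta$.

Sum~\eqref{eq:denergy} over this window with $\xi=\zeta_{s_l}[u]$. The result is~\eqref{eq:regret} for the step function with values $\tilde z_k$, with $v=z_{s_l}$, $\tau=n\eta\ge4/\sigma$, $p=p_{s_l}$ and $\omega=\omega_l+\alpha_l$. By Lemma~\ref{lm:rest},
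\[
E_{s_l}\le d(z_{s_l})+\sqrt{p_{s_l}/2}\le3q_l+\delta .
\]
Then~\eqref{eq:dstable} gives $E_{s+T_d}\le\frac12E_s+87\delta$. Iterating and using~\eqref{eq:dstable} once more, we get $E_k\le3\cdot2^{-k/T_d}d(z_0)+250\delta$. Finally, \eqref{eq:dstable} also gives $a_k\le2E_k$, so $d(\tilde z_k)\le3E_k$.
\end{proof}

In high dimension, first-order methods need of order $(L/\sigma)\log(R/\varepsilon)$ gradient evaluations on ill-conditioned bilinear problems, even when $\sigma$ is known~\cite{nemirovsky,applegate}. The bound~\eqref{eq:complexity} exceeds this by its last factor.

\begin{remark}\label{rem:regret}
Inequality~\eqref{eq:onestep} holds for each agent separately and for arbitrary signals $g_k$. Its last term is at most $c_{k+1}^2+\eta^2\norm{g_k-g_{k-1}}^2$. Hence, whatever the other agents do, for all $u_i\in\cZ_i$ and $s\le t$,
\begin{multline*}
\sum_{k=s}^t\ip{g_{k,i}}{\tilde z_{k,i}-u_i}\\
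\le\frac{\norm{z_{s,i}-u_i}^2}\eta+\frac\eta2\sum_{k=s}^t\norm{g_{k,i}-g_{k-1,i}}^2 .
\end{multline*}
This is the regret bound of the untethered method~\cite{rakhlin} with its first term doubled.
\end{remark}

\section{Applications to Constrained Convex Optimization and Games}\label{sec:app}

Suppose that $F$ is affine and $\cZ$ is a polyhedron. By Robinson's theorem~\cite{robinson}, there are $\ell,\beta>0$ such that $d(u)\le\ell\norm b$ whenever $b\in\mathcal A(u)$ and $\norm b\le\beta$. Thus $\sigma=\min\{1/\ell,\beta/(2R)\}$ is an error-bound constant on $\mathbb B(z_\star,2R)$ at resolution zero. No rank condition or uniqueness of solutions is needed. The first two subsections below are of this type.

\subsection{Linear Programs and Lasso Regression}

Consider a solvable linear program $\min\{c^Tx:Ax\le b\}$. Its Lagrangian is $S=c^Tx+y^T(Ax-b)$ with $y\ge0$. With one agent per coordinate, \eqref{eq:scalar} becomes
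\begin{align*}
\dot x_i&=-\kappa_i\,(c+A^Ty)_i,\\
\dot y_l&=\kappa_l'\,\Pi_{[0,\infty)}\big[y_l,(Ax-b)_l\big].
\end{align*}
Each gain $\kappa_i,\kappa'_l\in[1/2,1]$ is set by the copies of that coordinate and its direction of motion. The agents exchange the same signals as in the linear programming solver of~\cite{ylm}, and Corollary~\ref{cor:time} bounds the convergence time. Theorem~\ref{th:discrete} applies with $L=\norm A$. The resulting algorithm uses one product with $A$ and one with $A^T$ per round, and it never computes a global norm or inner product.

The Lasso problem $\min_x\frac12\norm{Ax-b}^2+\lambda\norm x_1$ is covered in the same way, for any matrix $A$. One takes $S=\frac12\norm{Ax-b}^2+y^Tx$ with $\norm y_\infty\le\lambda$.

\subsection{Matrix Games}

Let $S=x^TAy$ on a product of two simplices, with the two players as agents. Then $N=2$, $L=\norm A$, and $R=2$ is valid for every initial point. The constant-step optimistic gradient method is known to reach last-iterate accuracy $\varepsilon$ in $O((1+L/\sigma)^2\log(2/\varepsilon))$ rounds~\cite{wei}. With tethers, Theorem~\ref{th:discrete} gives $O((1+L/\sigma)\log^2(2/\varepsilon))$ rounds for $\varepsilon\le1$. Each player still observes only its own payoff vector and has the regret bound of Remark~\ref{rem:regret}.

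\subsection{Problems with Slower Growth}

By Remark~\ref{rem:eb}, our bounds apply to every problem satisfying Assumption~\ref{ass:main}, with a constant $\sigma$ that may depend on the accuracy. For example, suppose that $\norm b\ge c\,d(u)^q$ for all $b\in\mathcal A(u)$ on $\mathbb B(z_\star,2R)$, with $q>1$. Then $\sigma=c\delta^{q-1}$ is valid at resolution $\delta$. Under Assumption~\ref{ass:lip}, the number of rounds grows like $\varepsilon^{-(q-1)}$ up to logarithms, and the method uses neither $c$ nor $q$. The corresponding bound without tethers grows like $\varepsilon^{-2(q-1)}$~\cite{wei}.

\section{Conclusion}\label{sec:conclusion}

A linear time-invariant augmentation with bounded gain and overshoot cannot be nearly optimal, at high accuracy, on both a well-conditioned and an ill-conditioned bilinear problem. Tethered copies can. They give the augmented solution set an interior in the directions of the copies, which bounds the oscillation of the state on all time scales at once. Under an error bound, the projected saddle flow and the optimistic gradient method then reach a given accuracy with linear dependence on $1/\sigma$, while remaining time-invariant and decoupled. It remains open whether dynamics with this structure can avoid the additional logarithmic factor, or can achieve comparable bounds with a fixed number of copies.

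\end{document}
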